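\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\hl}{\hat\lambda}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\Ker}{Ker}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\begin{document}

\title[Limit optimal trajectories beyond absorbing games]{Compact zero-sum stochastic games: limit optimal trajectories beyond the absorbing case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study discounted zero-sum stochastic games with finitely many states, compact action sets and continuous data. For absorbing games, Sorin and Vigeral proved that, under suitable stationary $\varepsilon$-optimal strategies, the cumulated payoff converges to a linear function of time and the cumulated occupation measure converges too. We remove the absorbing assumption. The statement on the payoff holds if and only if the discounted values converge, and comes with an explicit error bound. The statement on the occupation measure holds if the values converge for all small state-dependent perturbations of the payoff; the limit is then an explicit function of a limit of Jacobian matrices of the asymptotic value. A four-state example shows that convergence of the unperturbed values is not enough for the second statement, and that $\varepsilon$-optimality cannot be replaced by optimality in the first.
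\end{abstract}

\maketitle

\section{Introduction}

Two kinds of questions arise in a discounted zero-sum stochastic game when the discount factor $\lambda$ goes to $0$:\\
1) \emph{on the values}: does the family $v_\lambda$ converge? With finitely many states, it does when the action sets are finite (Bewley and Kohlberg \cite{BK}), and when they are compact and the game is absorbing (Rosenberg and Sorin \cite{RS}). For general compact action sets it may not (Vigeral \cite{V}).\\
2) \emph{on the play}: give each stage a length equal to its weight, so that the game takes place on $[0,1]$. Under good strategies, do the payoff collected and the time spent in each state before time $t$ converge, and to what?

Sorin and Vigeral \cite{SV} formalized the second question for stationary $\varepsilon$-optimal strategies and called the limits \emph{limit optimal trajectories}. Their main theorem is that in an absorbing game with compact action sets both trajectories exist. The one for the payoff is $t\mapsto tv$, where $v=\lim v_\lambda$, and the time spent in the nonabsorbing state is
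\begin{equation}\label{eq:SV}
\frac{1-(1-t)^{1+\gamma}}{1+\gamma}\qquad\text{for some }\gamma\in[0,+\infty].
\end{equation}
Their proof uses strategies of the form $(x+\lambda ax')/(1+\lambda a)$, and they show that with two nonabsorbing states no strategy of this form need be $\varepsilon$-optimal.

We extend both parts of this theorem to games with any finite number of states, compact action sets and arbitrary continuous transitions, by reducing the second question to the first. For the payoff, convergence of $v_\lambda$ is necessary and sufficient. For the occupation measure it is not sufficient, but it becomes so when it persists under small perturbations of the payoff. The strategies remain stationary. They are obtained as an equilibrium of an auxiliary game with a third player.

Section 2 contains the definitions, the earlier work and the statements. The proofs are in Section 3, and Section 4 gives an example showing the limits of both results.

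\section{Limit optimal trajectories}

Throughout, $\Gamma$ is a \emph{compact game}: the state space $\Omega$ is finite, with $N$ elements, the action sets $I$ and $J$ are compact metric, and the payoff $g:\Omega\times I\times J\to[-1,1]$ and the transition $\rho:\Omega\times I\times J\to\Delta(\Omega)$ are continuous. Functions of the actions are extended bilinearly to $X\times Y=\Delta(I)\times\Delta(J)$. Vectors carry the supremum norm, matrices the associated operator norm, and inequalities between vectors are coordinatewise.

For $\lambda\in(0,1)$, stage $m$ has weight $\lambda(1-\lambda)^{m-1}$ in the discounted game $\Gamma_\lambda$, whose value is $v_\lambda\in\RR^\Omega$. Player 1 maximizes. A strategy is $\varepsilon$-optimal if it guarantees $v_\lambda$ up to $\varepsilon$ from every initial state, against all strategies of the opponent. We write $v_\lambda[g']$ for the value when $g$ is replaced by another continuous function $g'$. A vector of $\RR^\Omega$ is identified with a payoff that depends only on the state. The map $g'\mapsto v_\lambda[g']$ is monotone and positively homogeneous and commutes with the addition of constants; in particular it is $1$-Lipschitz.

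A pair of stationary strategies $(\bx,\by)\in X^\Omega\times Y^\Omega$ induces a transition matrix $P$ and a vector $\bar g$ of stage payoffs. With $t_m=1-(1-\lambda)^m$, the cumulated occupation measure and the cumulated payoff are
\[
Q^{\bx,\by}_\lambda(t_m)=\sum_{n=1}^m\lambda(1-\lambda)^{n-1}P^{n-1},\qquad
l^{\bx,\by}_\lambda(t)=Q^{\bx,\by}_\lambda(t)\,\bar g,
\]
where $Q^{\bx,\by}_\lambda$ is affine on each $[t_m,t_{m+1}]$ and continuous at $1$. Rows correspond to initial states. The terminal values are denoted by
\[
R^{\bx,\by}_\lambda=Q^{\bx,\by}_\lambda(1)=\lambda\big(\Id-(1-\lambda)P\big)^{-1},\qquad r_\lambda(\bx,\by)=l^{\bx,\by}_\lambda(1).
\]

\begin{defi}
A family $(\bx_\lambda,\by_\lambda)$ of stationary strategies is \emph{asymptotically optimal} if both strategies are $\varepsilon(\lambda)$-optimal in $\Gamma_\lambda$, with $\varepsilon(\lambda)\to0$ as $\lambda\to0$. A \emph{limit optimal trajectory for the payoff} (LOTP) is the uniform limit on $[0,1]$, as $\lambda\to0$, of $l^{\bx_\lambda,\by_\lambda}_\lambda$ for such a family. A \emph{limit optimal trajectory for the occupation measure} (LOTM) is defined in the same way from $Q^{\bx_\lambda,\by_\lambda}_\lambda$. A LOTP and a LOTM are \emph{joint} if they come from the same family.
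\end{defi}

By a diagonal argument, the first two notions are those of \cite{SV}. Convergence is required as $\lambda\to0$, and not only along a sequence. If a LOTP $l$ exists, then $v_\lambda\to l(1)$.

Linearity of the payoff trajectory is known as the constant payoff property. Sorin, Venel and Vigeral \cite{SVV} proved it for one-player problems with uniformly convergent values and raised the question for two players. After \cite{SV}, the closest result is that of Catoni, Oliu-Barton and Ziliotto \cite{COZ}: when the action sets are finite, the property holds for all optimal strategies. Still with finite action sets, Jaffuel and Oliu-Barton \cite{JO} describe the limit occupation measures, Oliu-Barton \cite{OB} treats general evaluations in a class of games containing the absorbing ones, and Ragel and Ziliotto \cite{RZ} treat the finite horizon with Markov strategies. These works on finite games rest on Puiseux expansions, which are not available for compact action sets. A uniform value also yields a constant payoff \cite{SV,RZ}, but through strategies that in general depend on the history.

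Our first result concerns the payoff. It holds for each discount factor, with an error controlled by the local oscillation of the values,
\[
\theta(\lambda)=\sup\{\|v_\mu-v_\lambda\| : \mu\in(0,1),\ \lambda/2\le\mu\le2\lambda\}.
\]

\begin{theorem}\label{thm:P}
Let $\Gamma$ be a compact game. For every $\lambda\in(0,1)$ there are stationary strategies $\bx,\by$ which are $50N^3\theta(\lambda)^{1/3}$-optimal in $\Gamma_\lambda$ and satisfy
\[
\|l^{\bx,\by}_\lambda(t)-tv_\lambda\|\le 50N^3\theta(\lambda)^{1/3}\qquad\text{for all }t\in[0,1].
\]
Consequently $\Gamma$ has a LOTP if and only if $v_\lambda$ converges, and then $t\mapsto t\lim v_\lambda$ is a LOTP.
\end{theorem}

For the occupation measure we perturb the payoff by a vector $c\in\RR^\Omega$. Let
\[
\cC=\{c\in\RR^\Omega : v_\lambda[g+c]\text{ converges as }\lambda\to0\},\qquad W(c)=\limsup_{\lambda\to0}v_\lambda[g+c].
\]
The set $\cC$ is closed and $W:\RR^\Omega\to\RR^\Omega$ is $1$-Lipschitz. If $R$ is a matrix with $\RR^\Omega=\Ima R\oplus\Ker R$, let $G$ be equal to $R^{-1}-\Id$ on $\Ima R$ and to $0$ on $\Ker R$, and set
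\begin{equation}\label{eq:QR}
Q_R(t)=\big(\Id-(1-t)^{\Id+G}\big)R\quad(0\le t<1),\qquad Q_R(1)=R.
\end{equation}
This is a matrix version of \eqref{eq:SV}.

\begin{theorem}\label{thm:M}
Let $\Gamma$ be a compact game. Assume that $\cC$ is a neighborhood of $0$ or, more generally, that it meets every neighborhood of $0$ in a set of positive Lebesgue measure. Let $v=\lim v_\lambda$. Then there is a stochastic matrix $R$, with $Rv=v$ and $\RR^\Omega=\Ima R\oplus\Ker R$, such that $t\mapsto tv$ and $Q_R$ are a joint LOTP and LOTM. Moreover $R$ is a limit of Jacobian matrices $DW(c_n)$, with $c_n\in\cC$ and $c_n\to0$.
\end{theorem}

\begin{corollary}\label{cor:ae}
Let $\Gamma$ be any compact game. For almost every $c\in\RR^\Omega$, the game with payoff $g+c$ has a joint LOTP and LOTM if and only if its discounted values converge.
\end{corollary}

\begin{rem}
One has $\cC=\RR^\Omega$ for finite games \cite{BK}, for games whose Shapley operator is definable in an o-minimal structure \cite{BGV}, and for compact absorbing games \cite{RS}. (Absorbing payoffs in $[-1,1]$ can be represented by lotteries on two absorbing states.) In the last case, let $\omega_0$ be the nonabsorbing state and write $R(\omega_0,\omega_0)=1/(1+\gamma)$. The indicator of $\omega_0$ is an eigenvector of $R$ for this eigenvalue, so the entry $(\omega_0,\omega_0)$ of \eqref{eq:QR} is \eqref{eq:SV}. Thus Theorem \ref{thm:M} contains the theorem of Sorin and Vigeral. It also identifies $1/(1+\gamma)$ as a limit of derivatives of the asymptotic value with respect to the nonabsorbing payoff. In the Big Match, adding a small $c$ to that payoff gives the value $(1+c)/2$, whence $\gamma=1$.
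\end{rem}

Several ingredients of the proofs have antecedents. The comparison of different discount factors, and the use of the invariance $Rv=v$ to obtain a constant payoff, appear in \cite{COZ}. Matrix powers of $1-t$ describe the limit occupation measures of finite games \cite{JO,OB}. The link between derivatives of the value and optimal play goes back to Mills \cite{Mi}; see Attia, Oliu-Barton and Saona \cite{AOS} for finite stochastic games. Our fixed point argument is of the type used for stationary equilibria by Fink \cite{F}, and in constrained or convex Markov games \cite{AS,G+}. Switching between optimal strategies of nearby games recalls Mertens and Neyman \cite{MN}. The new tool is Proposition \ref{prop:key}.

\section{Games with compact action sets}

\subsection{An auxiliary game}

A \emph{stopping game} has a set $B$ of at most $N$ states, the action sets $I$ and $J$, and continuous transition probabilities $p(\omega'|\omega,i,j)$ on $B$ such that the stopping probability
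\[
\sigma(\omega,i,j)=1-\sum_{\omega'\in B}p(\omega'|\omega,i,j)
\]
is positive. For a continuous reward $f$ on $B\times I\times J$ and a stationary pair $(\bx,\by)$, let $F[f](\bx,\by)\in\RR^B$ be the expected sum of the rewards until the play stops. It is linear and monotone in $f$, continuous in $(\bx,\by)$, and $F[\sigma]=\one$.

We use the following standard facts \cite{Sh,So}. The game with total reward $f$ has a value $V[f]$, which is the unique solution of
\[
V(\omega)=\val\Big(f(\omega,\cdot,\cdot)+\sum_{\omega'\in B}p(\omega'|\omega,\cdot,\cdot)V(\omega')\Big),\qquad\omega\in B.
\]
Against a stationary strategy, the opponent has a stationary reply which is best, among all strategies, from every initial state. These best replies are exactly the stationary strategies attaining the optimum in the Bellman equation in every state, so they form a convex set.

The next proposition says that if the value is insensitive to finitely many perturbations of the reward, then a single nearly optimal stationary pair gives all these perturbations a small total, from all initial states.

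\begin{proposition}\label{prop:key}
Let $f_0$ and $f=(f_1,\dots,f_k)$ be continuous rewards in a stopping game, with $\sum_{\ell=1}^k|f_\ell|\le\sigma$. Let $\delta,\eta\in(0,1]$ and assume that
\begin{equation}\label{eq:flat}
\|V[f_0+z\cdot f]-V[f_0]\|\le\delta\eta^2/2\qquad\text{for all }z\in Z=[-\delta,\delta]^k.
\end{equation}
Then there are stationary strategies $\bx,\by$, which are $2N^2\delta$-optimal for the reward $f_0$, such that
\[
\|F[f_\ell](\bx,\by)\|\le3N^3\eta\qquad\text{for }\ell=1,\dots,k.
\]
\end{proposition}

\begin{proof}
Write $V_z=V[f_0+z\cdot f]$ and $F_0=F[f_0]$, and let $Su$ be the sum of the coordinates of $u\in\RR^B$.

\smallskip
\emph{Step 1: a game with three players.} A third player chooses a perturbation in each state, that is, an element $\bz\in Z^B$. Player 1 then receives the reward
\[
\phi_\bz(\omega,i,j)=f_0(\omega,i,j)+\bz(\omega)\cdot f(\omega,i,j)+\eta\sum_{\omega'\in B}p(\omega'|\omega,i,j)\,\|\bz(\omega')-\bz(\omega)\|.
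\]
The last term is a bonus, paid whenever the perturbation changes along the play. Let $U(\bx,\by,\bz)=F[\phi_\bz](\bx,\by)$. This function is continuous, its coordinates are convex in $\bz$, and $U(\bx,\by,0)=F_0(\bx,\by)$.

Player 1 maximizes $U$ from every state, Player 2 minimizes $F_0$ from every state, and the third player minimizes $SU$. The three best reply correspondences have closed graphs and nonempty convex values, and $X^B\times Y^B\times Z^B$ is compact and convex. By the Kakutani--Fan--Glicksberg theorem \cite{Gl} there is a triple $(\bx,\by,\bz)$ such that, for all $\bx',\by',\bz'$,
\begin{equation}\label{eq:equil}
\begin{gathered}
U(\bx',\by,\bz)\le U(\bx,\by,\bz),\qquad F_0(\bx,\by)\le F_0(\bx,\by'),\\
SU(\bx,\by,\bz)\le SU(\bx,\by,\bz').
\end{gathered}
\end{equation}

\smallskip
\emph{Step 2: a lower bound for Player 1.} We claim that
\begin{equation}\label{eq:lower}
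U(\bx,\by,\bz)\ge V_0-N\eta\delta\,\one.
\end{equation}
Join $\omega$ and $\omega'$ by an edge when $\|\bz(\omega)-\bz(\omega')\|<\eta\delta$. Choose one state in each connected component, and let $\tilde z(\omega)$ be the value of $\bz$ at the state chosen in the component of $\omega$. Then
\begin{equation}\label{eq:round}
\|\bz(\omega)-\tilde z(\omega)\|\le(N-1)\eta\delta.
\end{equation}
Put $w(\omega)=V_{\tilde z(\omega)}(\omega)$. For all $\omega,\omega'\in B$,
\begin{equation}\label{eq:switch}
V_{\tilde z(\omega)}(\omega')\le w(\omega')+\eta\|\bz(\omega')-\bz(\omega)\|.
\end{equation}
Indeed, if the two states are in the same component, the left-hand side is $w(\omega')$. Otherwise $\|\bz(\omega')-\bz(\omega)\|\ge\eta\delta$, while the left-hand side is at most $w(\omega')+\delta\eta^2$ by \eqref{eq:flat}.

Let $\bx'(\omega)$ be optimal in the one-shot game that defines $V_{\tilde z(\omega)}(\omega)$. By \eqref{eq:round}, \eqref{eq:switch} and $\sum_{\ell\ge1}|f_\ell|\le\sigma$, for all $\omega$ and $j$,
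\[
\big(\phi_\bz+(N-1)\eta\delta\,\sigma\big)(\omega,\bx'(\omega),j)+\sum_{\omega'\in B}p(\omega'|\omega,\bx'(\omega),j)\,w(\omega')\ge w(\omega).
\]
Integrating with respect to $\by(\omega)$ and iterating gives $U(\bx',\by,\bz)+(N-1)\eta\delta\,\one\ge w$. As $w\ge V_0-\eta\delta\,\one$, the claim follows from \eqref{eq:equil}.

\smallskip
\emph{Step 3: near optimality.} Since $\by$ is a best reply to $\bx$ for $f_0$, we have $F_0(\bx,\by)\le V_0$. Using \eqref{eq:lower}, and \eqref{eq:equil} with $\bz'=0$, we get
\begin{equation}\label{eq:chain}
SV_0-N^2\eta\delta\le SU(\bx,\by,\bz)\le SF_0(\bx,\by)\le SV_0.
\end{equation}
The vectors $V_0-F_0(\bx,\by)$ and $U(\bx,\by,\bz)-V_0+N\eta\delta\,\one$ are nonnegative, and by \eqref{eq:chain} each has sum at most $N^2\eta\delta$. Hence
\[
F_0(\bx,\by)\ge V_0-N^2\eta\delta\,\one,\qquad U(\bx,\by,\bz)\le V_0+N^2\eta\delta\,\one.
\]
As $\by$ is a best reply, the first inequality says that $\bx$ is $N^2\eta\delta$-optimal. Since $\phi_\bz\ge f_0-\delta\sigma$, the second one gives, for every stationary $\bx'$,
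\[
F_0(\bx',\by)\le U(\bx',\by,\bz)+\delta\one\le V_0+(N^2\eta+1)\delta\,\one.
\]
So both strategies are $2N^2\delta$-optimal.

\smallskip
\emph{Step 4: the perturbations have a small total.} By \eqref{eq:equil} and \eqref{eq:chain},
\begin{equation}\label{eq:third}
SU(\bx,\by,\bz')-SF_0(\bx,\by)\ge-N^2\eta\delta\qquad\text{for all }\bz'\in Z^B.
\end{equation}
Fix $\ell\ge1$, let $u=F[f_\ell](\bx,\by)$, and suppose that $M=\max u>0$. The values of $u$ cut $[0,M]$ into at most $N$ intervals. So there are $0\le s<s'\le M$ with $s'-s\ge M/N$ such that $u$ takes no value in $(s,s')$. Let $A=\{u\ge s'\}$, which is nonempty.

Let $(\omega_m)$ be the Markov chain induced by $(\bx,\by)$. When the play stops, we send it to a cemetery state where $u=0$. Thus $u\le s$ outside $A$, the cemetery included. Call \emph{visit} a maximal interval of consecutive stages spent in $A$. Let $\nu$ be the expected number of visits, summed over all initial states. Then $1\le\nu<\infty$. The expected reward $f_\ell$ at stage $m$, given $\omega_m$, is the conditional expectation of $u(\omega_m)-u(\omega_{m+1})$. Therefore
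\[
SF[\one_Af_\ell](\bx,\by)=\sum_{\omega\in B}\mathbb E_\omega\sum_{m\ge1}\one_A(\omega_m)\big(u(\omega_m)-u(\omega_{m+1})\big)\ge\nu M/N,
\]
because the sum over each visit telescopes to at least $s'-s$.

Now let $\bz'(\omega)$ be $-\delta$ times the $\ell$-th unit vector for $\omega\in A$, and $0$ otherwise. The bonus in $\phi_{\bz'}$ amounts to $\eta\delta$ for each move between $A$ and $B\setminus A$, and there are at most two such moves per visit. So \eqref{eq:third} yields
\[
-\delta\nu M/N+2\eta\delta\nu\ge-N^2\eta\delta.
\]
Since $\nu\ge1$, this gives $M\le(2N+N^3)\eta\le3N^3\eta$. The same argument, applied to $-u$ and with the opposite sign in $\bz'$, bounds $\max(-u)$.
\end{proof}

\subsection{Properties of the discounted game}

We need three elementary lemmas. Write $\hl=\lambda/(1-\lambda)$. The first lemma turns a change of discount factor into a change of payoff.

\begin{lem}\label{lem:scale}
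Let $|s|\le1/2$ and define $\mu\in(0,1)$ by $\hat\mu=(1+s)\hl$. Then $\lambda/2\le\mu\le2\lambda$ and, for every continuous payoff $g'$,
\[
v_\lambda\big[g'+s(g'-v_\mu[g'])\big]=v_\mu[g'].
\]
\end{lem}

\begin{proof}
The ratio $\mu/\lambda=(1+s)/(1+s\lambda)$ lies between $1$ and $1+s$. The vector $w=v_\mu[g']$ is the unique solution of the Shapley equation, which can be written
\[
w(\omega)=\val\Big(\hat\mu\big(g'(\omega,\cdot,\cdot)-w(\omega)\big)+\sum_{\omega'}\rho(\omega'|\omega,\cdot,\cdot)w(\omega')\Big).
\]
Since $\hat\mu(g'-w)=\hl\big(g'+s(g'-w)-w\big)$, it also solves the equation with discount factor $\lambda$ and payoff $g'+s(g'-w)$.
\end{proof}

The other two lemmas show that trajectories under stationary strategies are controlled by their terminal values.

\begin{lem}\label{lem:linear}
Let $(\bx,\by)$ be stationary and $w\in\RR^\Omega$. If $\|r_\lambda(\bx,\by)-w\|\le\varepsilon$ and $\|R_\lambda^{\bx,\by}w-w\|\le\varepsilon$, then $\|l_\lambda^{\bx,\by}(t)-tw\|\le4\varepsilon$ for all $t\in[0,1]$.
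\end{lem}

\begin{proof}
Drop the indices. From $(P-\Id)R=\hl(R-\Id)$ we get $\|P^mRw-Rw\|\le m\hl\varepsilon$. Hence $\|P^mw-w\|\le(2+m\hl)\varepsilon$ and $\|P^mr-w\|\le(3+m\hl)\varepsilon$. By stationarity, $l(t_m)=r-(1-t_m)P^mr$, so
\[
l(t_m)-t_mw=(r-w)-(1-t_m)(P^mr-w).
\]
As $1-t_m=(1+\hl)^{-m}\le1/(1+m\hl)$, this has norm at most $4\varepsilon$. The bound extends to $[0,1]$ by interpolation and continuity.
\end{proof}

\begin{lem}\label{lem:shape}
Let $\lambda_n\to0$, and let $(\bx_n,\by_n)$ be stationary strategies such that $R_{\lambda_n}^{\bx_n,\by_n}\to R$. Then $\RR^\Omega=\Ima R\oplus\Ker R$, and $Q_{\lambda_n}^{\bx_n,\by_n}$ converges to $Q_R$ uniformly on $[0,1]$.
\end{lem}

\begin{proof}
Write $P_n,R_n,Q_n$. We have $Q_n(t_m)=R_n-(1-t_m)R_nP_n^m$, and $Q_n'=P_n^m$ on $(t_m,t_{m+1})$. Hence
\[
\|Q_n(t)+(1-t)R_nQ_n'(t)-R_n\|\le2\lambda_n\qquad\text{for almost every }t.
\]
The functions $Q_n$ are $1$-Lipschitz, so it is enough to identify any uniform limit $Q$ of a subsequence. Along it the derivatives converge weakly, and therefore
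\begin{equation}\label{eq:ode}
Q(t)+(1-t)RQ'(t)=R\quad\text{a.e.},\qquad Q(0)=0,\qquad Q(1)=R.
\end{equation}

Write $\RR^\Omega=E\oplus E_0$, where both spaces are invariant under $R$, and $R$ is invertible on $E$ and nilpotent on $E_0$. Let $\Pi_0$ be the projection on $E_0$ along $E$. Put $T=\Pi_0R$ and $Q_0=\Pi_0Q$, so that $Q_0+(1-t)TQ_0'=T$. Let $d\ge1$ be the least integer with $T^d=0$. Multiplying by $T^{d-1}$ gives $T^{d-1}Q_0=0$. If $d\ge2$, multiplying by $T^{d-2}$ then gives $T^{d-2}Q_0(t)=T^{d-1}$ for all $t$, which is impossible at $t=0$. Thus $T=0$ and $Q_0=0$.

It follows that $E=\Ima R$, $E_0=\Ker R$, and the columns of $Q(t)$ lie in $E$. Equation \eqref{eq:ode} becomes $(1-t)Q'=(\Id+G)(R-Q)$. Its only solution on $[0,1)$ with $Q(0)=0$ is $Q_R$.
\end{proof}

\subsection{The payoff trajectory}

\begin{proof}[Proof of Theorem \ref{thm:P}]
Let $\theta=\theta(\lambda)$. If $3\theta>1$, the bounds exceed $2$ and hold for any pair. Otherwise take $\varepsilon\in(0,1]$ with $\varepsilon^3\ge3\theta$. View $\Gamma_\lambda$ as the stopping game with $B=\Omega$, $p=(1-\lambda)\rho$ and $\sigma=\lambda$. Take $k=1$ and
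\[
f_0=\lambda g,\qquad f_1=\lambda(g-v_\lambda)/2,
\]
so that $|f_1|\le\sigma$. For $|z|\le1$ we have $V[f_0+zf_1]=v_\lambda[g+s(g-v_\lambda)]$ with $s=z/2$. By Lemma \ref{lem:scale}, this vector is within $\theta/2$ of $v_\mu$, hence within $3\theta/2$ of $v_\lambda=V[f_0]$. So \eqref{eq:flat} holds with $\delta=\eta=\varepsilon$.

Proposition \ref{prop:key} gives a $2N^2\varepsilon$-optimal stationary pair $(\bx,\by)$ with
\[
\|r_\lambda(\bx,\by)-R_\lambda^{\bx,\by}v_\lambda\|=2\|F[f_1](\bx,\by)\|\le6N^3\varepsilon.
\]
Near optimality gives $\|r_\lambda(\bx,\by)-v_\lambda\|\le2N^2\varepsilon$, and so $\|R_\lambda^{\bx,\by}v_\lambda-v_\lambda\|\le8N^3\varepsilon$. By Lemma \ref{lem:linear},
\[
\|l_\lambda^{\bx,\by}(t)-tv_\lambda\|\le32N^3\varepsilon\qquad\text{for all }t\in[0,1].
\]
If $\theta>0$, choose $\varepsilon=(3\theta)^{1/3}$ and note that $32\cdot3^{1/3}<50$. If $\theta=0$, let $\varepsilon\to0$ and take an accumulation point of the pairs in the compact set $X^\Omega\times Y^\Omega$.

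Finally, if $v_\lambda\to v$, then $\theta(\lambda)\to0$ and $t\mapsto tv$ is a LOTP. The converse was noted in Section 2.
\end{proof}

\subsection{The occupation trajectory}

We now perturb the payoff in $N$ directions at once. The value does react to these perturbations, so Proposition \ref{prop:key} cannot be applied directly. We subtract the first order effect and work separately on each level set of the asymptotic value.

\begin{proposition}\label{prop:der}
Assume that $v_\lambda\to v$. Let $R$ be a stochastic matrix such that
\begin{enumerate}
\item[(a)] $\limsup_{\lambda\to0}\|v_\lambda[g+z]-v-Rz\|=o(\|z\|)$ as $z\to0$ in $\RR^\Omega$;
\item[(b)] the rows $\omega$ and $\omega'$ of $R$ are equal whenever $v(\omega)=v(\omega')$.
\end{enumerate}
Then for every $\varepsilon>0$ and all small enough $\lambda$, there are $\varepsilon$-optimal stationary strategies $\bx,\by$ in $\Gamma_\lambda$ with $\|R_\lambda^{\bx,\by}-R\|\le\varepsilon$.
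\end{proposition}

By positive homogeneity, the normalization $|g|\le1$ is irrelevant in this statement.

\begin{proof}
Let $d\in(0,1]$ be a lower bound for the distance between distinct values of $v$. Fix $\eta\in(0,1]$ such that $a:=3N^2\eta\le d^2/8$. The functions of $z$ under the $\limsup$ in (a) are Lipschitz uniformly in $\lambda$, so this $\limsup$ commutes with the supremum over a ball. Hence there is $\delta\in(0,\eta]$ such that, for all small $\lambda$,
\begin{equation}\label{eq:firstorder}
\|v_\lambda[g+z]-v-Rz\|\le\delta\eta^2/8\qquad\text{whenever }\|z\|\le\delta.
\end{equation}
Fix such a $\lambda$.

\smallskip
\emph{Step 1: one level set.} For a continuous payoff $g'$ and $h\in\RR^\Omega$, put
\[
D[g',h](\omega,i,j)=\lambda g'(\omega,i,j)+(1-\lambda)\sum_{\omega'\in\Omega}\rho(\omega'|\omega,i,j)h(\omega')-h(\omega).
\]
Let $B$ be a level set of $v$. Consider the stopping game on $B$ in which $p$ is the restriction of $(1-\lambda)\rho$, so that $\sigma=\lambda+(1-\lambda)\rho(\Omega\setminus B\,|\,\cdot)$. Denote its values and total rewards by $V^B$ and $F^B$. Let $b=v_\lambda[g']-h$. By the Shapley equation, the restriction of $b$ to $B$ is the value of this stopping game for the reward
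\[
D[g',h]+(1-\lambda)\sum_{\omega'\notin B}\rho(\omega'|\cdot)\,b(\omega').
\]
The second term is at most $\sigma\|b\|$ in absolute value. Therefore
\begin{equation}\label{eq:block}
\big\|V^B\big[D[g',h]\big]\big\|\le2\|v_\lambda[g']-h\|.
\end{equation}

Let $(e_\ell)_{1\le\ell\le N}$ be the canonical basis of $\RR^\Omega$, and set
\[
f_0=D[g,v],\qquad f_\ell=\tfrac12D[e_\ell,Re_\ell]\quad(1\le\ell\le N).
\]
By (b), for $\omega\in B$,
\[
2f_\ell(\omega,\cdot)=\lambda\big(e_\ell(\omega)-Re_\ell(\omega)\big)+(1-\lambda)\sum_{\omega'\notin B}\rho(\omega'|\omega,\cdot)\big(Re_\ell(\omega')-Re_\ell(\omega)\big).
\]
Since $R$ is stochastic, $\sum_{\ell\ge1}|f_\ell|\le\sigma$. Moreover $f_0+z\cdot f=D[g+z/2,v+Rz/2]$. So \eqref{eq:firstorder} and \eqref{eq:block} give $\|V^B[f_0+z\cdot f]\|\le\delta\eta^2/4$ for $\|z\|\le\delta$, which implies \eqref{eq:flat}.

Apply Proposition \ref{prop:key} on each level set, and put the resulting strategies together into a stationary pair $(\bx,\by)$ on $\Omega$. Since $\delta\eta^2/4+2N^2\delta\le a$, we have, for every level set $B$, all stationary $\bx',\by'$ and all $\ell\ge1$,
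\begin{equation}\label{eq:local}
\begin{gathered}
F^B[f_0](\bx,\by')\ge-a\one,\qquad F^B[f_0](\bx',\by)\le a\one,\\
\|F^B[f_\ell](\bx,\by)\|\le3N^3\eta.
\end{gathered}
\end{equation}

\smallskip
\emph{Step 2: the number of changes of level.} Take any stationary pair, with transition matrix $P$. A bar denotes the vector of stage rewards under this pair. Write $(1-\lambda)P=P_0+P_1$, where $P_0$ contains the entries $(\omega,\omega')$ with $v(\omega)=v(\omega')$ and $P_1$ contains the others. Put
\[
H=(\Id-P_0)^{-1},\qquad K=HP_1,\qquad\kappa=\one-K\one=\lambda H\one.
\]
For any reward $f'$, the vector $H\bar f'$ coincides with $F^B[f']$ on each level set $B$. The matrix $K$ is nonnegative, $K(\omega,\omega')=0$ if $v(\omega)=v(\omega')$, and $\kappa\ge\lambda\one$. So $(\Id-K)^{-1}$ exists, is nonnegative, and sends $\kappa$ to $\one$. Since $\Id-(1-\lambda)P=(\Id-P_0)(\Id-K)$, the payoff $r_\lambda$ and the matrix $R_\lambda$ of the pair satisfy
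\begin{equation}\label{eq:glue}
r_\lambda-v=(\Id-K)^{-1}H\bar f_0,\qquad(R_\lambda-R)e_\ell=2(\Id-K)^{-1}H\bar f_\ell.
\end{equation}
We claim that
\begin{equation}\label{eq:L}
\text{if }H\bar f_0\ge-a\one\text{ or }H\bar f_0\le a\one,\quad\text{then }\|(\Id-K)^{-1}\|\le L:=26/d^2.
\end{equation}

Consider the first case, and let $\psi=\one+v$, which takes values in $[0,2]$. We have $H\bar f_0=\lambda H\bar g+Kv-v$ and $|\lambda H\bar g|\le\kappa$. Thus
\[
\sum_{\omega'}K(\omega,\omega')\big(\psi(\omega')-\psi(\omega)\big)=(Kv-v)(\omega)+\kappa(\omega)v(\omega)\ge-a-2\kappa(\omega).
\]
Denoting by $\psi^2$ the coordinatewise square, we deduce
\begin{align*}
(K\psi^2-\psi^2)(\omega)&=\sum_{\omega'}K(\omega,\omega')\big(\psi(\omega')-\psi(\omega)\big)^2\\
&\quad+2\psi(\omega)\sum_{\omega'}K(\omega,\omega')\big(\psi(\omega')-\psi(\omega)\big)-\kappa(\omega)\psi(\omega)^2\\
&\ge d^2\big(1-\kappa(\omega)\big)-4\big(a+2\kappa(\omega)\big)-4\kappa(\omega)\\
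&\ge d^2/2-13\kappa(\omega).
\end{align*}
Applying $(\Id-K)^{-1}$ gives $\psi^2+\frac{d^2}{2}(\Id-K)^{-1}\one\le13\cdot\one$, which proves the bound. The second case is the same with $\psi=\one-v$.

\smallskip
\emph{Step 3: conclusion.} By \eqref{eq:local}, the bound \eqref{eq:L} applies to all stationary pairs $(\bx,\by')$ and $(\bx',\by)$. Then \eqref{eq:glue} gives
\[
r_\lambda(\bx,\by')\ge v-La\one,\qquad r_\lambda(\bx',\by)\le v+La\one,\qquad\|R_\lambda^{\bx,\by}-R\|\le6N^4L\eta.
\]
Stationary best replies exist, and $\|v_\lambda-v\|\le\eta$ by \eqref{eq:firstorder}. So $\bx$ and $\by$ are $(3N^2L+1)\eta$-optimal. Since $L$ does not depend on $\eta$, the proposition follows by taking $\eta$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:M}]
Since $\cC$ is closed, $0\in\cC$ and $v=W(0)$ is well defined. Call $c\in\cC$ \emph{regular} if it is a density point of $\cC$, the map $W$ is differentiable at $c$, and the rows $\omega$ and $\omega'$ of $DW(c)$ are equal whenever $W(c)(\omega)=W(c)(\omega')$.

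Almost every point of $\cC$ is regular. The first two conditions come from the Lebesgue density theorem and Rademacher's theorem. For the third, recall that the gradient of a Lipschitz function vanishes almost everywhere on its zero set \cite[Section 3.1]{EG}, and apply this to $c\mapsto W(c)(\omega)-W(c)(\omega')$.

Let $c$ be regular and $w=W(c)$. The matrix $DW(c)$ is stochastic, because $W$ is monotone and commutes with the addition of constants. As $c$ is a density point, $\mathrm{dist}(c+z,\cC)=o(\|z\|)$. The maps $W$ and $v_\lambda[g+\cdot\,]$ are $1$-Lipschitz, so
\[
\limsup_{\lambda\to0}\|v_\lambda[g+c+z]-W(c+z)\|\le2\,\mathrm{dist}(c+z,\cC)=o(\|z\|).
\]
Hence Proposition \ref{prop:der} applies to the payoff $g+c$ and the matrix $DW(c)$.

Next, divide the identity of Lemma \ref{lem:scale} for $g'=g+c$ by $1+s$, and let $\lambda\to0$. With $\tau=-s/(1+s)$, this gives $W(c+\tau w)=(1+\tau)w$ for all $\tau$ near $0$. Differentiating at $\tau=0$, we get
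\begin{equation}\label{eq:euler}
DW(c)\,W(c)=W(c).
\end{equation}

By assumption there are regular points $c_n\to0$. After extraction, $DW(c_n)$ converges to a stochastic matrix $R$, and $Rv=v$ by \eqref{eq:euler}. Given $\varepsilon>0$, fix $n$ with $\|c_n\|\le\varepsilon$ and $\|DW(c_n)-R\|\le\varepsilon$. For all small $\lambda$, Proposition \ref{prop:der} gives a stationary pair which is $\varepsilon$-optimal for $g+c_n$, hence $3\varepsilon$-optimal for $g$, and which satisfies $\|R_\lambda^{\bx,\by}-R\|\le2\varepsilon$.

A diagonal argument now yields an asymptotically optimal family $(\bx_\lambda,\by_\lambda)$ with $R_\lambda^{\bx_\lambda,\by_\lambda}\to R$ as $\lambda\to0$. Lemma \ref{lem:shape} shows that $\RR^\Omega=\Ima R\oplus\Ker R$ and that $Q_\lambda^{\bx_\lambda,\by_\lambda}\to Q_R$ uniformly. Finally $r_\lambda(\bx_\lambda,\by_\lambda)\to v$ and $R_\lambda^{\bx_\lambda,\by_\lambda}v\to Rv=v$, so Lemma \ref{lem:linear} shows that $l_\lambda^{\bx_\lambda,\by_\lambda}(t)\to tv$ uniformly.
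\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ae}]
If $c\notin\cC$, there is no LOTP. The points of $\cC$ having a neighborhood that meets $\cC$ in a null set are covered by countably many such neighborhoods, so they form a null set. At every other point $c$ of $\cC$, Theorem \ref{thm:M} applies to the payoff $g+c$, after rescaling.
\end{proof}

\section{A compact game with an asymptotic value and no LOTM}

The following game is a variant of the examples with oscillating values in \cite{Z,SV15}; see also \cite{Re}. Here the action sets are chosen so that the oscillations created by the two players cancel in the value, but not in the play.

The states are $a,b,0^*,1^*$, and the last two are absorbing. The payoff is $0$ in $a$ and $0^*$, and $1$ in $b$ and $1^*$. The action sets are
\[
I=\{0\}\cup\{i_n=4^{-n}:n\ge1\},\qquad J=\{0\}\cup\{j_n=(1+1/n)4^{-n}:n\ge1\}.
\]
From $a$, the state moves to $b$ with probability $i$ and to $0^*$ with probability $i^2$. From $b$, it moves to $a$ with probability $j$ and to $1^*$ with probability $j^2$. Otherwise it does not change.

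\begin{proposition}\label{prop:ex}
In this game $v_\lambda$ converges to $v=(\frac12,\frac12,0,1)$, so that $t\mapsto tv$ is a LOTP. However:\\
1) there is no LOTM;\\
2) there is a sequence $\lambda_n\to0$ along which, for every choice of optimal stationary strategies, the payoff trajectory from $a$ converges to $\frac45t-\frac3{10}t^2$.
\end{proposition}

\begin{proof}
Only the mixed actions $x=\bx(a)$ and $y=\by(b)$ matter. Let $x_1,x_2$ and $y_1,y_2$ be their first two moments, and put
\[
\alpha=\frac{x_1}{\hl+x_2},\qquad\beta=\frac{y_1}{\hl+y_2},\qquad\xi=\frac{\hl}{\hl+x_2},\qquad\zeta=\frac{\hl}{\hl+y_2}.
\]
Solving $(P-\Id)R_\lambda=\hl(R_\lambda-\Id)$ shows that the rows $a$ and $b$ of $R_\lambda^{\bx,\by}$ are
\begin{equation}\label{eq:rows}
\frac1{1+\alpha+\beta}
\begin{pmatrix}
(1+\beta)\xi&\alpha\zeta&(1+\beta)(1-\xi)&\alpha(1-\zeta)\\
\beta\xi&(1+\alpha)\zeta&\beta(1-\xi)&(1+\alpha)(1-\zeta)
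\end{pmatrix}.
\end{equation}
The payoffs from $a$ and $b$ are therefore $\alpha/(1+\alpha+\beta)$ and $(1+\alpha)/(1+\alpha+\beta)$. So the optimal stationary strategies are exactly those maximizing $\alpha$ for Player 1, and $\beta$ for Player 2.

Let $\varphi(i)=i/(\hl+i^2)$, and let $\tilde x$ be the probability with density $(\hl+i^2)/(\hl+x_2)$ with respect to $x$. Then
\begin{equation}\label{eq:tilt}
\alpha=\int\varphi\,d\tilde x,\qquad\xi=\int\frac{\hl}{\hl+i^2}\,\tilde x(di),
\end{equation}
and similarly for Player 2. The maximal values of $\alpha$ and $\beta$ are thus $\alpha^*=\max_I\varphi$ and $\beta^*=\max_J\varphi$. They are attained at points of $I$ and $J$ adjacent to $\hl^{1/2}$, and they tend to $+\infty$ as $\lambda\to0$. Since $\varphi(j_n)/\varphi(i_n)$ lies between $(1+1/n)^{-1}$ and $1+1/n$, we have $\alpha^*/\beta^*\to1$. This proves that $v_\lambda\to v$, and Theorem \ref{thm:P} gives the linear LOTP.

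The formula for the payoff also shows that every asymptotically optimal family satisfies $\alpha/\alpha^*\to1$ and $\beta/\beta^*\to1$. Both rows in \eqref{eq:rows} are then equal to
\begin{equation}\label{eq:limrows}
\tfrac12(\xi,\ \zeta,\ 1-\xi,\ 1-\zeta)+o(1).
\end{equation}

1) Take $\hl=si_n^2$ with $s\in\{1,2\}$. Then $i_n\varphi(i_n)=1/(1+s)\ge1/3$, whereas $i_n\varphi(i)\le4/17$ for every other $i\in I$. By \eqref{eq:tilt}, the condition $\alpha/\alpha^*\to1$ forces $\tilde x(\{i_n\})\to1$, and so $\xi\to s/(1+s)$. Thus, for every asymptotically optimal family, the entry $(a,a)$ of $Q_\lambda(1)$ tends to $1/4$ along one sequence and to $1/3$ along another.

2) Choose $\lambda_n$ with $i_ni_{n+1}<\hl_n<j_nj_{n+1}$. For large $n$ we also have $j_{n+1}j_{n+2}<\hl_n<i_{n-1}i_n$. For $i>i'$, the difference $\varphi(i)-\varphi(i')$ has the sign of $\hl-ii'$. So the only optimal actions are $i_n$ in $a$ and $j_{n+1}$ in $b$. Then $\xi\to1/5$ and $\zeta\to4/5$. By \eqref{eq:limrows}, $R_{\lambda_n}$ converges to a matrix $R$ whose rows $a$ and $b$ are both $(\frac1{10},\frac25,\frac25,\frac1{10})$.

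We have $Rg=v=v'+v''$, where $v'=(\frac15,\frac15,0,1)$ and $v''=(\frac3{10},\frac3{10},0,0)$ satisfy $Rv'=v'$ and $Rv''=v''/2$. By Lemma \ref{lem:shape}, the payoff trajectory converges to
\[
Q_R(t)g=tv'+\big(1-(1-t)^2\big)v'',
\]
whose coordinate $a$ is $\frac45t-\frac3{10}t^2$.
\end{proof}

Part 1) shows that the assumption of Theorem \ref{thm:M} cannot be weakened to $0\in\cC$, and that ``almost every'' cannot be replaced by ``every'' in Corollary \ref{cor:ae}. Part 2) shows that the linear LOTP of Theorem \ref{thm:P} cannot always be obtained with optimal stationary strategies, in contrast with the finite case \cite{COZ}.

\section{Concluding comments}

Theorems \ref{thm:P} and \ref{thm:M} are existence results. The payoff need not be constant under all asymptotically optimal families, even in a compact absorbing game \cite{SV}. It would be interesting to know whether it is when the values converge and one of the two players has finitely many actions.

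Our strategies come from a fixed point theorem, and are less explicit than those of \cite{SV} in the absorbing case. We do not know whether the exponent $1/3$ in Theorem \ref{thm:P} is optimal, nor whether some bound independent of $N$ holds. The latter would be a natural step towards stationary strategies with a constant payoff on infinite state spaces.

\end{document}
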